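# Performance Limits of Segmented Compressive Sampling with Random Permutations: Determinant and Smallest Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A segmented compressive sampler with $q$ branches forms additional samples by adding sub-samples along permutations. At most $q^2-q+1$ of its samples can be linearly independent. We determine the correlation penalty when the permutations are drawn at random, for any number of samples up to this limit and with no primality condition on $q$. For $m=q^2-q+1$ samples, the worst penalty over all signal-to-noise ratios is $m/2+\frac14\ln m$ nats, plus an asymptotically Gaussian term of variance $\frac12\ln m$. The smallest eigenvalue of the correlation matrix satisfies $\mathbb P(m^2\lambda_{\min}>t)\to e^{-t/2-\sqrt t}$. Both laws are those of a square Gaussian matrix, although permutation matrices are sparse and have dependent entries.

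## I. Introduction

Compressive sampling (CS) observes a signal $\mathbf x\in\mathbb R^n$ through $m$ noisy samples $\mathbf y=\mathbf{\Phi x}+\mathbf z$. In an analog implementation, each row of $\mathbf\Phi$ costs one branch of mixer and integrator (BMI). The segmented CS of Taheri and Vorobyov [2] saves branches. With $q$ BMIs, each read in $q$ sub-periods, every permutation $\pi$ of $\{1,\dots,q\}$ supplies an additional sample: the sum over $i$ of the output of BMI $\pi(i)$ in sub-period $i$.

Fang, Vorobyov and Jiang [1] measured the cost of the resulting correlation by a penalty in a log-determinant capacity bound. They evaluated it for algebraic groups of $q$ permutations. Using more than one group requires, in their construction, that $q$ be prime. Moreover, each complete group adds up to the sum of the original samples. The covariance matrix is then singular, and the penalty is unbounded in the signal-to-noise ratio (SNR).

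We ask what happens if the permutations are simply drawn at random. How large is the penalty, and how weak is the weakest combination of samples?

The closest earlier work concerns rank. Kushwaha and Tripathi [3] conjectured that $(q-1)^2+1$ random permutation matrices are linearly independent with high probability. Y. Jiang [4] proved this and found the sharp asymptotics of the failure probability. For noisy samples one also needs the sizes of the determinant and of the smallest singular value. To our knowledge, neither has been determined for this model.

Both quantities are understood for matrices with independent entries. Edelman [5] found the law of the smallest singular value in the Gaussian case. Tao and Vu [6] proved it universal, and Che and Lopatto [7] treated sparse matrices. The central limit theorem for the log-determinant is due to Girko and to Nguyen and Vu; see [8]. For rows with a prescribed sum, tail bounds are known [9]. These results do not cover a vectorized permutation matrix, which has $q$ ones among $q^2$ entries and obeys $2q-1$ independent linear constraints.

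We prove both limit laws for random permutations. We use Girko's product of distances, as in [8], and the sampling idea of [6]. Both methods require the normal vectors of a random subspace to have no large coordinates, which is usually proved from independence of columns [6], [10]. Our main step, Lemma 4, instead follows one row at a time and uses only fourth moments. It is similar in spirit to the potential argument of [11].

Section II sets up the model, Section III states the results, and Section IV evaluates them. Section V concludes, and the longer proofs are in the Appendices.

## II. Problem formulation, assumptions and preliminaries

### A. Signal and sample assumptions

We use the model of [1], where our $q$ is called $m_o$. Logarithms are natural.

- **(S)** The entries of $\mathbf x$ are i.i.d. with second moment $\gamma$, the SNR. The noise is standard Gaussian and independent of everything else.
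- **(M1)** The $q$ waveforms have i.i.d. entries of mean $0$ and variance $1/n$, independent of $\mathbf x$. Each is cut into $q$ segments of equal length.
- **(M2)** Let $s_{ij}$ be the output of BMI $j$ on segment $i$. There are $q$ original samples $\sum_i s_{ij}$ and $m_e$ additional samples $\sum_i s_{i\pi_b(i)}$, $1\le b\le m_e$. Thus $m=q+m_e$.
- **(M3)** The permutations $\pi_b$ are independent and uniform. They are drawn once and then fixed.

The $s_{ij}$ are uncorrelated with variance $\gamma/q$. Hence the noiseless samples have covariance $\gamma\Sigma$, where an entry of $q\Sigma$ counts the sub-samples shared by two samples. The capacity bound of [1] and its penalty are
$$
C(\gamma)=\tfrac12\ln\det(I+\gamma\Sigma),\qquad \Delta(\gamma)=\tfrac m2\ln(1+\gamma)-C(\gamma).
$$

From now on, probabilities refer to (M3), and $q\to\infty$. The letter $K$ denotes absolute constants. We write $X=O_P(a)$ if $\lim_{T\to\infty}\limsup_q\mathbb P(|X|>Ta)=0$, and $\Rightarrow$ for convergence in distribution.

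### B. Preliminaries

Let $\mathcal V$ be the space of $q\times q$ matrices with zero row and column sums, with the Frobenius inner product. Its dimension is $d=(q-1)^2$. For a uniform permutation matrix $P$, put
$$
v=\sqrt{q-1}\,\bigl(P-q^{-1}\mathbf 1\mathbf 1^T\bigr)\in\mathcal V .
$$
Let $v_b$ correspond to $\pi_b$. We treat elements of $\mathcal V$ as vectors. Then $\mathbb Ev=0$ and $|v|^2=d$. Row and column permutations act irreducibly on $\mathcal V$, so $\mathbb E\,vv^T=I_{\mathcal V}$.

Counting shared sub-samples gives
$$
\Sigma=\begin{pmatrix}I_q&q^{-1}\mathbf 1\mathbf 1^T\\ q^{-1}\mathbf 1\mathbf 1^T&S+q^{-1}\mathbf 1\mathbf 1^T\end{pmatrix},
\qquad S_{bb'}=\frac{\langle v_b,v_{b'}\rangle}{q(q-1)}. \tag{1}
$$

**Lemma 1:** *The penalty is nondecreasing in $\gamma$, and*
$$\Delta_\infty:=\sup_\gamma\Delta(\gamma)=-\tfrac12\ln\det S .$$
*In particular, $\Delta_\infty=\infty$ if $m_e>d$.*

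*Proof:* With $\beta=\gamma/(1+\gamma)$, we have $\Delta=-\frac12\ln\det((1-\beta)I+\beta\Sigma)$. This is convex in $\beta$, and its derivative at $0$ vanishes because $\operatorname{tr}\Sigma=m$. The Schur complement of $I_q$ in (1) is $S$, which has rank at most $d$. ∎

Besides the martingale central limit theorem [16], we use the following results.

**(F1)** (Roos [12, Theorem 1.1].) For a real $q\times q$ matrix $f$,
$$
\bigl|\mathbb Ee^{\mathrm i\langle f,P\rangle}\bigr|\le\bigl(\operatorname{avg}\cos^2(D/2)\bigr)^{\lfloor q/2\rfloor/2}.
$$
Here $D=f_{ij}-f_{i'j}-f_{ij'}+f_{i'j'}$, and the average is over $i\ne i'$ and $j\ne j'$.

**(F2)** (Spectral gap [13].) If $\pi'$ is obtained from a uniform $\pi$ by a uniform transposition, then $\operatorname{Var}g(\pi)\le\frac{q-1}4\mathbb E(g(\pi')-g(\pi))^2$ for every $g$.

**(F3)** (Hoeffding [14].) For unit vectors $u\in\mathcal V$ with $q\max u_{ij}^2\to0$, we have $\langle u,v\rangle\Rightarrow\mathcal N(0,1)$.

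**(F4)** (Edelman [5].) If $\Gamma_k$ is a real $k\times k$ standard Gaussian matrix, then $\mathbb P(k\sigma_{\min}(\Gamma_k)^2>t)\to e^{-t/2-\sqrt t}$ as $k\to\infty$.

**(F5)** (See [15].) Suppose that $(v^TAv-\operatorname{tr}A)/d\to0$ in probability for every sequence of symmetric $A$ of bounded norm, and that $m_e/d\to\theta\in(0,1]$. Then the spectral distribution of $(\langle v_b,v_{b'}\rangle/d)$ converges in probability to the Marchenko–Pastur law $\rho_\theta$ of mean $1$ and variance $\theta$.

## III. Main results

### A. Case 1: any $m_e\le(q-1)^2$

The first theorem gives the worst penalty over all SNRs.

**Theorem 1:** *Let $1\le m_e\le d$, $r=d-m_e$ and $\ell=\ln\frac{d+1}{r+1}$. Then $\Sigma$ is nonsingular with probability tending to one, and*
$$
\Delta_\infty=\frac12\sum_{k=r+1}^d\ln\frac{q(q-1)}k+\frac\ell2+Z,\qquad Z=O_P(\sqrt\ell). \tag{2}
$$
*If $m_e/d\to1$, then $Z/\sqrt{\ell/2}\Rightarrow\mathcal N(0,1)$.*

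*Proof:* See Appendices A and B. ∎

Suppose the extension rate $m_e/q$ tends to a constant $\alpha$. Then $\ell\to0$, and expanding the logarithms in (2) gives
$$
\Delta_\infty\to\frac\alpha2+\frac{\alpha^2}4\quad\text{in probability}. \tag{3}
$$
For integer $\alpha\geq1$, the construction of [1] has penalty
$$
\tfrac{\alpha+1}2\ln(1+\gamma)-\tfrac12\ln\bigl(1+(1+\alpha)\gamma\bigr), \tag{4}
$$
which is unbounded in $\gamma$. At a fixed extension rate, random permutations are therefore better above a fixed SNR.

When $m_e$ is of order $q^2$, the penalty per sample converges uniformly over all SNRs.

**Theorem 2:** *If $m_e/d\to\theta\in(0,1]$, then $\sup_{\gamma\ge0}|\Delta(\gamma)/m-p_\theta(\gamma)|\to0$ in probability, where*
$$
p_\theta(\gamma)=\tfrac12\ln(1+\gamma)-\tfrac12\int\ln(1+\gamma t)\,\rho_\theta(dt).
$$

*Proof:* Let $\|A\|\le1$ and $B=A-(\operatorname{tr}A/d)I_{\mathcal V}$. Then $v^TAv-\operatorname{tr}A=v^TBv$. By Lemma 2 in Appendix A, this has second moment $O(q^3)=o(d^2)$. So (F5) applies.

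By (1), $\Sigma$ differs from $\operatorname{diag}(I_q,S)$ by a matrix of bounded rank, and $q=o(m)$. Its spectral distribution thus tends to $\rho_\theta$. Since $\operatorname{tr}\Sigma=m$, this gives convergence at each finite $\gamma$.

At $\gamma=\infty$, (2) gives
$$
\frac{\Delta_\infty}m\to-\frac1{2\theta}\int_{1-\theta}^1\ln t\,dt=-\frac12\int\ln t\,\rho_\theta(dt)=p_\theta(\infty),
$$
by the standard logarithmic moment of $\rho_\theta$. Monotone functions that converge pointwise to a continuous function on $[0,\infty]$ converge uniformly. ∎

In this regime and at fixed SNR, the comparison is reversed. The penalty (4) is $O(q)$, whereas random permutations pay a constant per sample.

### B. Case 2: $m_e=(q-1)^2$

Now $m=q^2-q+1$, the largest number of samples for which $\Sigma$ can be nonsingular. By Stirling's formula, Theorem 1 becomes
$$
\frac{\Delta_\infty-\frac m2-\frac14\ln m}{\sqrt{\frac12\ln m}}\Rightarrow\mathcal N(0,1). \tag{5}
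$$

The weakest unit-norm combination of the samples has SNR $\gamma\lambda_{\min}(\Sigma)$. The next theorem gives its law.

**Theorem 3:** *If $m_e=d$, then for every $t\ge0$,*
$$
\mathbb P\bigl(m^2\lambda_{\min}(\Sigma)>t\bigr)\to e^{-t/2-\sqrt t}.
$$
*The same limit holds for $\mathbb P(d\sigma^2>t)$, where $\sigma$ is the smallest singular value of the map $h\mapsto(\langle v_b,h\rangle)_{b\le d}$ on $\mathcal V$.*

*Proof:* See Appendices A and C. ∎

Thus all $m$ directions lie above the noise level with probability tending to one if and only if $\gamma/q^4\to\infty$.

## IV. Numerical results

The following values are evaluations of the limit formulas, not simulations.

**Numerical Example 1:** At 20 dB, the penalty (4) is 1.96 nats for $\alpha=1$ and 10.65 nats for $\alpha=5$. By (3), random permutations lose asymptotically at most 0.75 and 8.75 nats, respectively, at any SNR.

**Numerical Example 2:** For $\theta=1$,
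$$
p_1(\gamma)=\tfrac12\ln(1+\gamma)-\ln\frac{1+\sqrt{1+4\gamma}}2+\frac{(\sqrt{1+4\gamma}-1)^2}{8\gamma}.
$$
This is 0.056 nats per sample at 0 dB and 0.407 at 20 dB, and it never exceeds $1/2$. The limiting median of $m^2\lambda_{\min}$ is $(\sqrt{1+2\ln2}-1)^2\approx0.297$.

## V. Conclusion

Random permutations reach the largest possible number of linearly independent samples, whether or not $q$ is prime. They lose asymptotically at most half a nat per sample, uniformly in the SNR. At that number of samples, the determinant and the smallest eigenvalue obey the Gaussian laws.

These results concern the capacity bound of [1], and we make no claim about a reconstruction algorithm. We also obtain only $o(1)$ for the probability of exact singularity, whereas [4] has exponential estimates in its model.

## Appendix A: Common start of the proofs

A *cell* is a position $a=(i,j)$. Operators on $\mathcal V$ are extended by zero on $\mathcal V^\perp$ and viewed as matrices indexed by cells. Throughout, $q$ is sufficiently large.

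The first lemma is an instance of the partition calculus for random permutations [17].

**Lemma 2:** *There are a number $\omega=1+O(1/q)$ and a probability law $\nu$ on quadruples of cells, with uniform marginals, such that for all symmetric $A,B$ on $\mathcal V$,*
$$
\Bigl|\mathbb E[(v^TAv)(v^TBv)]-\omega\,(\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}AB)\Bigr|\le Kq^3\,\mathbb E_\nu|A_{a_1a_2}B_{a_3a_4}|.
$$

*Proof:* We may replace $v$ by $\sqrt{q-1}\,P$. The expectation of $\prod_{t=1}^4P_{i_tj_t}$ is zero unless $(i_t)$ and $(j_t)$ have the same pattern of equalities. If that pattern is the partition $\rho$, the expectation is $1/(q)_{|\rho|}$, where $|\rho|$ counts blocks and $(q)_s$ is the falling factorial.

Let $T_{\sigma\tau}$ be the sum of $A_{a_1a_2}B_{a_3a_4}$ over all quadruples whose row indices are constant on the blocks of $\sigma$ and whose column indices are constant on the blocks of $\tau$. Möbius inversion on the partition lattice gives
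$$
\mathbb E[(v^TAv)(v^TBv)]=\sum_{\sigma,\tau}\omega_{\sigma\tau}T_{\sigma\tau},
$$
$$
\omega_{\sigma\tau}=(q-1)^2\sum_{\rho\le\sigma\wedge\tau}\frac{\operatorname{Mob}(\rho,\sigma)\operatorname{Mob}(\rho,\tau)}{(q)_{|\rho|}}=O\bigl(q^{2-|\sigma\wedge\tau|}\bigr).
$$
If $\sigma$ or $\tau$ has a singleton, then $T_{\sigma\tau}=0$, because row and column sums vanish in $\mathcal V$. Only the three pairings and the one-block partition remain.

The terms in which $\sigma=\tau$ is a pairing have a common weight $1+O(1/q)$ and give the main term. In every other case, $|\sigma|+|\tau|-|\sigma\wedge\tau|\le1$. Since $T_{\sigma\tau}$ has $q^{|\sigma|+|\tau|}$ summands, its contribution is at most $Kq^3$ times their average absolute value. Each $a_t$ is uniform under this average. Take $\nu$ to be the equal mixture of these averages. ∎

**Lemma 3:** *Let $\Pi$ be a fixed orthogonal projection of rank $k\ge1$ in $\mathcal V$. Put $\mu=\max_a\Pi_{aa}$ and $Y=|\Pi v|^2$.*

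*(a) If $u$ is a unit vector in the range of $\Pi$ and $X=\langle u,v\rangle^2$, then*
$$\mathbb E[XY]\le k+K(1+q\mu),\qquad \mathbb EX^2\le K(1+q\mu).$$

*(b) $\mathbb E(Y-k)^4\le Kq^2(1+q\mu)^2\sum_a\Pi_{aa}^2$.*

*(c) For $s>0$, $\ \mathbb Ee^{-sY}\le(1+s/2)^{-k/2}+2q^2e^{-1/(16sq\mu)}$.*

*Proof:* (a) Apply Lemma 2 to $A=uu^T$ and $B=\Pi$. The main term is $\omega(k+2)$, and $k/q\le q\mu$. The remainder is at most $Kq\mu$, since $|\Pi_{aa'}|\le\mu$ and $\mathbb E_\nu|u_{a_1}u_{a_2}|\le q^{-2}$. For the second bound, replace $\Pi$ by $uu^T\preceq\Pi$.

(b) Let $\pi'$ be $\pi$ with the values at two uniform distinct positions $i,j$ exchanged. Put $g=Y-k$ and $\eta=Y'-Y$. Applying (F2) to $g$ and to $g^2$ gives
$$
\mathbb Eg^4\le\tfrac{q^2}{16}\mathbb E\eta^4+q\,(\mathbb E\eta^4\,\mathbb Eg^4)^{1/2}.
$$
Hence $\mathbb Eg^4\le2q^2\,\mathbb E\eta^4$.

We have $\eta=\langle v'-v,\Pi v+\Pi v'\rangle$, and $v'-v$ has four nonzero entries $\pm\sqrt{q-1}$. Given $\pi$, each of the cells $(i,\pi(j))$ and $(j,\pi(i))$ is uniform among the $q(q-1)$ cells unused by $\pi$. The other two changed cells have the same property with respect to $\pi'$. Also,
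$$|(\Pi v)_a-(\Pi v')_a|\le4\sqrt{q\mu\Pi_{aa}}$$
for every cell $a$. It follows that
$$
\mathbb E\eta^4\le K\sum_a\bigl(\mathbb E(\Pi v)_a^4+q^2\mu^2\Pi_{aa}^2\bigr).
$$
Part (a), applied to the normalized columns of $\Pi$, gives $\mathbb E(\Pi v)_a^4\le K(1+q\mu)\Pi_{aa}^2$. This proves (b).

(c) Let $\zeta$ be a standard Gaussian vector, and put $f=\sqrt{2s(q-1)}\,\Pi\zeta$. Then $e^{-sY}=\mathbb E_\zeta e^{\mathrm i\langle f,P\rangle}$. The event $\max_a|f_a|>1/2$ has probability at most $2q^2e^{-1/(16sq\mu)}$.

Outside this event, $|D|\le2$ in (F1), so $\cos^2(D/2)\le1-D^2/8$. For $f\in\mathcal V$ we have $\operatorname{avg}D^2=4|f|^2/(q-1)^2$. Therefore
$$
\bigl|\mathbb E_Pe^{\mathrm i\langle f,P\rangle}\bigr|\le e^{-|f|^2/(8(q-1))}=e^{-s|\Pi\zeta|^2/4}.
$$
The right side has mean $(1+s/2)^{-k/2}$. ∎

We now reveal $v_1,\dots,v_d$ in order, drawing extra permutations if $m_e<d$. Set $\Pi_d=I_{\mathcal V}$. For $k=d,\dots,1$, define
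$$
Y_k=|\Pi_kv_{d-k+1}|^2,\qquad \Pi_{k-1}=\Pi_k-ww^T,\qquad w=\Pi_kv_{d-k+1}/\sqrt{Y_k}.
$$
If $Y_k=0$, take instead a uniform unit vector $w$ in the range of $\Pi_k$. Then $\Pi_k$ always has rank $k$ and annihilates $v_1,\dots,v_{d-k}$.

Let $\mathcal F_k$ be generated by the first $d-k$ steps. Put
$$
\mu_k=\max_a(\Pi_k)_{aa},\qquad B_k=\Pi_k-\tfrac kdI_{\mathcal V},\qquad k_0=\lceil\ln q\rceil .
$$

**Lemma 4 (delocalization):** *There is an absolute constant $L$ such that, with probability at least $1-q^{-16}$,*
$$
\mu_k\le L\max(k,k_0)/q^2\quad\text{for all }1\le k\le d. \tag{6}
$$
*Moreover, for all $1\le k\le d$ and all cells $a,a'$,*
$$
\mathbb E(B_k)_{aa'}^2\le K\frac{k^2}{d^2}\Bigl(\frac1k+\frac{\ln(d/k)}q\Bigr),\qquad \mathbb E\sum_a(\Pi_k)_{aa}^2\le K\frac{k^2}{q^2}. \tag{7}
$$

*Proof:* Fix a unit vector $h\in\mathcal V$ and $\lambda\ge1$. Put $U_k=(d/k)|\Pi_kh|^2$, so that $U_d=1$.

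Condition on $\mathcal F_k$ and suppose $\Pi_kh\ne0$. Let $u=\Pi_kh/|\Pi_kh|$, $X=\langle u,v_{d-k+1}\rangle^2$ and $Y=Y_k$. With the convention $0/0=0$,
$$
\Bigl(\frac{|\Pi_{k-1}h|^2}{|\Pi_kh|^2}\Bigr)^\lambda\le\Bigl(1-\frac XY\Bigr)^\lambda\le1-\frac{\lambda X}{Y+\lambda X}.
$$
Since $\mathbb EX=1$, the Cauchy–Schwarz inequality and Lemma 3(a) give
$$
\mathbb E\frac X{Y+\lambda X}\ge\frac1{\mathbb E[XY]+\lambda\mathbb EX^2}\ge\frac1k-\frac{K\lambda(1+q\mu_k)}{k^2}.
$$
For $k\ge2$ we also have $\ln\frac k{k-1}\le\frac1k+\frac2{k^2}$. The terms $1/k$ cancel, leaving
$$
\mathbb E[U_{k-1}^\lambda\mid\mathcal F_k]\le U_k^\lambda\exp\bigl(K_1\lambda^2(1+q\mu_k)/k^2\bigr) \tag{8}
$$
with an absolute constant $K_1$. This also holds if $\Pi_kh=0$.

Take $L=e^{3K_1+20}$. Let $\mathcal G_k\in\mathcal F_k$ be the event that the bound in (6) holds at every index $j\ge k$. Iterating (8) yields
$$
\mathbb E[U_k^\lambda;\mathcal G_{k+1}]\le\exp\Bigl(K_1\lambda^2\Bigl(\frac2k+\frac{L\ln(d/k)}q\Bigr)\Bigr). \tag{9}
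$$
For $\lambda=k_0\le k$, the right side is at most $e^{3K_1k_0}$.

If $h$ is the normalized projection onto $\mathcal V$ of the indicator of cell $a$, then $(\Pi_k)_{aa}=kU_k/q^2$. Markov's inequality and a union bound over cells now give
$$
\mathbb P(\mathcal G_{k+1}\setminus\mathcal G_k)\le q^2e^{-20k_0}\le q^{-18}\qquad(k\ge k_0).
$$
Sum over $k$, and note that $\mu_k\le\mu_{k_0}$ for $k<k_0$. This proves (6).

The law of $\Pi_k$ is invariant under row and column permutations. Irreducibility gives $\mathbb E\Pi_k=(k/d)I_{\mathcal V}$, so $\mathbb EU_k=1$. Use (9) with $\lambda=2$, and use $U_k\le d$ on the exceptional event. We obtain
$$
\operatorname{Var}U_k\le K\bigl(1/k+\ln(d/k)/q\bigr).
$$
Since $h^TB_kh=(k/d)(U_k-1)$, polarization gives the first bound in (7). The second follows from $\mathbb EU_k^2\le K$. ∎

**Lemma 5:** *The variables $\xi_k=Y_k/k-1$ satisfy $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and*
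$$
\mathbb E\xi_k^4\le K\Bigl(\frac1k+\frac1q\Bigr)^2, \tag{10}
$$
$$
\mathbb E\Bigl|\mathbb E[\xi_k^2\mid\mathcal F_k]-\frac2k\Bigr|\le K\Bigl(\frac1{kq}+\frac{1+\ln(d/k)}d\Bigr), \tag{11}
$$
$$
\max_{1\le k\le d}k/Y_k=O_P(1). \tag{12}
$$

*Proof:* The conditional mean is zero because $\mathbb Evv^T=I_{\mathcal V}$. On $\mathcal G_k$ we have $1+q\mu_k\le K(1+k/q)$. So Lemma 3(b) and (7) give (10), with the exceptional event contributing at most $d^4q^{-16}$.

Because $|v|^2=d$, we have $k\xi_k=v^TB_kv$ for $v=v_{d-k+1}$. Here $\operatorname{tr}B_k=0$ and $\operatorname{tr}B_k^2=k(1-k/d)$. By Lemma 2, $\mathbb E[\xi_k^2\mid\mathcal F_k]$ equals $2\omega(1/k-1/d)$ plus a remainder. The mean absolute value of the remainder is at most $Kq^3k^{-2}\max_{a,a'}\mathbb E(B_k)_{aa'}^2$. Now (7) gives (11).

For (12), apply Lemma 3(c) with $s=\min(1,q^{1/4}/k)$. On $\mathcal G_k$ we have $sq\mu_k\le Kq^{-3/4}$. Also $(1+s/2)^{-k/2}\le e^{-sk/5}$. Markov's inequality gives
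$$
\mathbb P(Y_k\le k/8,\ \mathcal G_k)\le e^{-\min(k,q^{1/4})/14}+e^{-\sqrt q}.
$$
The sum over $k>T$ is at most $Ke^{-T/14}+o(1)$. For each fixed $k\le T$, the choice $s=1/\varepsilon$ gives $\limsup_q\mathbb P(Y_k\le\varepsilon)\le e(2\varepsilon)^{k/2}$. Together these prove (12). ∎

In particular, $v_1,\dots,v_d$ form a basis of $\mathcal V$ with probability tending to one.

## Appendix B: Completing the proof of Theorem 1

A Gram determinant is the product of the successive squared distances. By Lemma 1,
$$
2\Delta_\infty=\sum_k\ln\frac{q(q-1)}k-\sum_k\ln(1+\xi_k), \tag{13}
$$
where sums run over $r<k\le d$.

From (11) we get $\mathbb E\xi_k^2\le K/k$. With (10) and Cauchy–Schwarz, this gives
$$
\mathbb E|\xi_k|^3\le Kk^{-1/2}(1/k+1/q). \tag{14}
$$
The right sides of (10), (11) and (14) have bounded sums over $1\le k\le d$, and each is $O(1/d)$ for $k\ge d/2$. Their sums over $r<k\le d$ are therefore $O(m_e/d)$. Since $\ell=\sum_k\ln(1+1/k)$, the same reasoning gives $\sum_k1/k=\ell+O(m_e/d)$. Hence
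$$
\sum_k\mathbb E[\xi_k^2\mid\mathcal F_k]=2\ell+O_P(m_e/d). \tag{15}
$$
By (10), the martingale sum $\sum_k(\xi_k^2-\mathbb E[\xi_k^2\mid\mathcal F_k])$ has variance $O(m_e/d)$.

If $1+\xi\ge\varepsilon$, then $|\ln(1+\xi)-\xi+\xi^2/2|\le K_\varepsilon|\xi|^3$. By (12), this applies to all $k$ simultaneously, with probability as close to one as we wish. Thus
$$
\sum_k\ln(1+\xi_k)=\sum_k\xi_k-\ell+O_P\bigl(\sqrt{m_e/d}\bigr).
$$
Substitution in (13) gives $Z=-\frac12\sum_k\xi_k+O_P(\sqrt{m_e/d})$. We have $\operatorname{Var}\sum_k\xi_k\le K\ell$ and $m_e/d\le2\ell$, so $Z=O_P(\sqrt\ell)$.

If $m_e/d\to1$, then $\ell\to\infty$. The conditional variance is given by (15), and (10) gives Lyapunov's condition. The martingale central limit theorem yields $\sum_k\xi_k/\sqrt{2\ell}\Rightarrow\mathcal N(0,1)$. ∎

## Appendix C: Completing the proof of Theorem 3

Let $c_1,\dots,c_d$ be the basis dual to $v_1,\dots,v_d$. On the event of probability $o(1)$ that the $v_i$ are dependent, set all $c_i=0$. Define
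$$
H=\frac1d\sum_{i=1}^dc_ic_i^T,\qquad H_k=\frac1k\sum_{i>d-k}c_ic_i^T,\qquad Q=\frac1d\sum_{i=1}^d|c_i|^4.
$$
When the $v_i$ form a basis, $\|H\|=1/(d\sigma^2)$.

*Step 1: a fixed number of dual vectors.* Fix $k$, and choose an $\mathcal F_k$-measurable orthonormal basis $u_1,\dots,u_k$ of the range of $\Pi_k$. Given $\mathcal F_k$, the matrix $M=(\langle v_{d-k+i},u_j\rangle)_{i,j\le k}$ has independent rows.

On $\mathcal G_k$, every unit vector $u$ in this range satisfies $q\max_au_a^2\le q\mu_k\le K\ln q/q$. So (F3) and the Cramér–Wold device give $M\Rightarrow\Gamma_k$. The last $k$ dual vectors lie in the range of $\Pi_k$, and their coordinates are the columns of $M^{-1}$. Therefore
$$
\|H_k\|\Rightarrow\frac1{k\,\sigma_{\min}(\Gamma_k)^2}. \tag{16}
$$

*Step 2: $Q=O_P(1)$.* For $i\le d-9$, consider the $d-10$ vectors $v_j$ with $j\le d-9$ and $j\ne i$. Let $\Pi^{(i)}$ project onto their orthogonal complement. Put $y_i=|\Pi^{(i)}v_i|^2$ and $b_i=\Pi^{(i)}v_i/y_i$. Taking inner products with every $v_j$ verifies that
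$$
c_i=b_i-\sum_{j>d-9}\langle b_i,v_j\rangle c_j. \tag{17}
$$

Let $\mathcal D_i$ be the event that $\Pi^{(i)}$ has rank $10$ and diagonal entries at most $Lk_0/q^2$. By Lemma 4, the probability that the $v_j$ form a basis and $\mathcal D_i$ fails is at most $q^{-16}$. Lemma 3(c) with $s=1/\varepsilon$ gives
$$
\mathbb P(y_i\le\varepsilon,\ \mathcal D_i)\le K\varepsilon^5\qquad(q^{-1/2}\le\varepsilon\le1). \tag{18}
$$
Since $dq^{-5/2}\to0$, with probability tending to one all the events $\mathcal E_i=\mathcal D_i\cap\{y_i>q^{-1/2}\}$ occur.

As $|b_i|^4=y_i^{-2}$, integrating (18) gives $\mathbb E[|b_i|^4;\mathcal E_i]\le K$. For $j>d-9$, the vector $v_j$ is independent of $(b_i,\mathcal E_i)$, and $b_i$ lies in the range of $\Pi^{(i)}$. Lemma 3(a) then gives $\mathbb E[\langle b_i,v_j\rangle^4;\mathcal E_i]\le K$. Finally, $\max_{j>d-9}|c_j|=O_P(1)$ by (16). Averaging the fourth power of the norm in (17) and applying Markov's inequality proves $Q=O_P(1)$.

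*Step 3: sampling.* Given the multiset of the $v_i$, the last $k$ of them form a uniform sample without replacement. The conditional mean of $\|H_k-H\|_F^2$ is therefore at most $Q/k$. For all $T,\varepsilon>0$,
$$
\mathbb P(\|H_k-H\|>\varepsilon)\le\mathbb P(Q>T)+\frac T{k\varepsilon^2}.
$$
Let $q\to\infty$, then $k\to\infty$, then $T\to\infty$. With (16) and (F4), this proves
$$
\mathbb P(d\sigma^2>t)\to e^{-t/2-\sqrt t}. \tag{19}
$$

*Step 4: the original samples.* Block inversion of (1) gives
$$
\Sigma^{-1}=\operatorname{diag}(I_q,0)+FS^{-1}F^T,\qquad F=\begin{pmatrix}-q^{-1}\mathbf 1_q\mathbf 1_d^T\\ I_d\end{pmatrix}.
$$
Here $F^TF=I_d+q^{-1}\mathbf 1\mathbf 1^T$ and $S^{-1}=q(q-1)(\langle c_i,c_j\rangle)$. With $f=\sum_ic_i$, it follows that
$$
\|\Sigma^{-1}\|=q(q-1)d\,\Bigl\|H+\frac{ff^T}{qd}\Bigr\|+O(1). \tag{20}
$$
It remains to show that $|f|^2/(qd)\to0$ in probability.

Set $f_d=0$ and
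$$
f_{k-1}=f_k+\bigl(1-\langle f_k,v_{d-k+1}\rangle\bigr)\frac{\Pi_kv_{d-k+1}}{Y_k},
$$
with no increment if $Y_k=0$. When the $v_i$ form a basis, the increments are orthogonal and $\langle f_k,v_i\rangle=1$ for $i\le d-k$. Hence $f_0=f$, and
$$
1+|f|^2=\prod_{k=1}^d\Bigl(1+\frac{X_k}{Y_k}\Bigr),\qquad X_k=\frac{(1-\langle f_k,v_{d-k+1}\rangle)^2}{1+|f_k|^2}.
$$
Separating the indices with $Y_k<4k/5$ gives
$$
1+|f|^2\le\prod_{k=1}^d\Bigl(1+\frac{5X_k}{4k}\Bigr)\prod_{k:\,Y_k<4k/5}\frac k{Y_k}.
$$

Since $\mathbb Ev=0$ and $\mathbb Evv^T=I_{\mathcal V}$, we have $\mathbb E[X_k\mid\mathcal F_k]=1$. The first product therefore has mean $O(d^{5/4})$. By (10), the number of factors in the second product has bounded mean, and by (12) its largest factor is $O_P(1)$. Thus $|f|^2=O_P(q^{5/2})$, whereas $qd\sim q^3$.

Since $m^2\sim q(q-1)d$, (19) and (20) complete the proof. ∎

## References

[1] H. Fang, S. A. Vorobyov, and H. Jiang, "Performance limits of segmented compressive sampling: Correlated samples versus bits," arXiv:1411.5178, 2014.

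[2] O. Taheri and S. A. Vorobyov, "Segmented compressed sampling for analog-to-information conversion: Method and performance analysis," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[3] A. Kushwaha and R. Tripathi, "A note on Erdős matrices and Marcus–Ree inequality," arXiv:2503.09542, 2025.

[4] Y. Jiang, "Random permutation matrices form a basis with high probability," arXiv:2609.05581, 2026.

[5] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

[6] T. Tao and V. Vu, "Random matrices: The distribution of the smallest singular values," *Geom. Funct. Anal.*, vol. 20, 2010.

[7] Z. Che and P. Lopatto, "Universality of the least singular value for sparse random matrices," *Electron. J. Probab.*, vol. 24, 2019.

[8] H. H. Nguyen and V. Vu, "Random matrices: Law of the determinant," *Ann. Probab.*, vol. 42, 2014.

[9] T. Tran, "The smallest singular value of random combinatorial matrices," arXiv:2007.06318, 2020.

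[10] H. H. Nguyen and V. Vu, "Normal vector of a random hyperplane," *Int. Math. Res. Not.*, 2018.

[11] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Ann. Probab.*, vol. 41, 2013.

[12] B. Roos, "New inequalities for permanents and hafnians and some generalizations," arXiv:1906.06176, 2019.

[13] P. Diaconis and M. Shahshahani, "Generating a random permutation with random transpositions," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.

[14] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, 1951.

[15] P. Yaskov, "A short proof of the Marchenko–Pastur theorem," *C. R. Math.*, vol. 354, 2016.

[16] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[17] T. Banica, S. Curran, and R. Speicher, "De Finetti theorems for easy quantum groups," *Ann. Probab.*, vol. 40, 2012.
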